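# A Short Proof that Constrained Hankel Matrices Are Generated by WCFG

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the result of Bailly, Carreras, Luque and Quattoni (2013) that a finite Hankel matrix satisfying inside-outside constraints and a rank condition is generated by a Weighted Context Free Grammar. We build one grammar whose inside vectors are the coordinate vectors. Its outside recursion then becomes the outside constraint, term by term. The proof needs no pseudoinverse, factorization or change of basis.

## 1 Introduction

A Weighted Context Free Grammar (WCFG) gives a weight to every substring in every context. These weights form a Hankel matrix, whose entries obey the linear relations of the inside-outside recursions (Baker, 1979). Bailly, Carreras, Luque and Quattoni (2013), henceforth BCLQ, base an unsupervised learning method on a converse: a finite matrix that obeys these relations and a rank condition comes from a grammar. This is their Lemma 2, the main theorem behind their method.

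Results of this kind have a long history. For infinite Hankel matrices, finite rank characterizes weighted automata on strings (Fliess, 1974) and on trees (Bozapalidis and Louscou-Bozapalidou, 1983). Rabusseau et al. (2016) realize each rank factorization of a tree Hankel matrix by an automaton. Finite tables are turned into automata in query learning (Angluin, 1987; Marušić and Worrell, 2015). A similar rank condition appears in flat extension theorems for moment matrices (Laurent and Mourrain, 2008). The setting of BCLQ differs in that one entry sums over many trees.

The closest work to ours is the original proof, which is the only one we know. It has three parts. It computes the inside vectors of one grammar, sketches the computation of the outside vectors of a second grammar, and identifies the two grammars through a pseudoinverse. It also uses the identity $\boldsymbol H_\varepsilon^+\boldsymbol H_\varepsilon\boldsymbol e_y=\boldsymbol e_y$, where $\boldsymbol H_\varepsilon$ is the block to be generated. This identity holds for all $y$ only when the columns of $\boldsymbol H_\varepsilon$ are independent, so the low-rank case requires a further argument.

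Our contribution is a complete proof with a single grammar. We keep the states and the initial vector of the second grammar of BCLQ, but choose the rule weights differently. The weights solve a linear system, and we use the freedom in that system to make the inside vector of each string $y$ exactly $\boldsymbol e_y$. After this choice there is nothing to transfer between grammars. Using substrings as non-terminals is itself a familiar idea in distributional learning (Clark and Eyraud, 2007).

Sections 2 and 3 give the definitions and the theorem. Section 4 describes the grammar and draws two consequences. The whole proof of the theorem is in Section A.1, and it depends on no other result.

**Notation** We fix a finite alphabet $\Sigma$, with typical symbol $\sigma$ and empty string $\lambda$. The strings $u,v,y$ are always non-empty, while $x,z,x',z'$ may be empty. We write $\boldsymbol e_i$ for a coordinate vector, $\boldsymbol I$ for an identity matrix, $\otimes$ for the Kronecker product and $\boldsymbol M^+$ for the pseudoinverse. The block of $\boldsymbol M$ with rows $\mathcal P$ and columns $\mathcal S$ is $\boldsymbol M[\mathcal P,\mathcal S]$.

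## 2 Weighted Context Free Grammars

A WCFG with $n$ states is a tuple $G=\langle\boldsymbol\alpha_\star,\{\boldsymbol\beta_\sigma\},\boldsymbol A\rangle$, where $\boldsymbol\alpha_\star,\boldsymbol\beta_\sigma\in\mathbb R^n$ and $\boldsymbol A\in\mathbb R^{n\times n^2}$. Its *inside vectors* are $\beta_G(\sigma)=\boldsymbol\beta_\sigma$ and, for $|y|\ge2$,

$$\beta_G(y)=\sum_{y=uv}\boldsymbol A\big(\beta_G(u)\otimes\beta_G(v)\big). \tag{1}$$

Its *outside vectors* are $\alpha_G(\lambda;\lambda)=\boldsymbol\alpha_\star$ and, for $xz\ne\lambda$,

$$\alpha_G(x;z)^\top=\sum_{x=x'u}\alpha_G(x';z)^\top\boldsymbol A\big(\beta_G(u)\otimes\boldsymbol I\big)+\sum_{z=vz'}\alpha_G(x;z')^\top\boldsymbol A\big(\boldsymbol I\otimes\beta_G(v)\big). \tag{2}$$

The number $\alpha_G(x;z)^\top\beta_G(y)$ is the total weight of the derivations of $xyz$ in which this occurrence of $y$ is a constituent.

## 3 Constrained Hankel Matrices

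### 3.1 Closed Bases

Let $\mathcal I^1$ be a finite set of non-empty strings and $\mathcal O^1$ a finite set of contexts $\langle x;z\rangle$. We assume that both sets are non-empty and that they are *closed*:

- if $uv\in\mathcal I^1$, then $u,v\in\mathcal I^1$;
- if $\langle xu;z\rangle\in\mathcal O^1$ or $\langle x;uz\rangle\in\mathcal O^1$, then $u\in\mathcal I^1$ and $\langle x;z\rangle\in\mathcal O^1$.

In particular $\langle\lambda;\lambda\rangle\in\mathcal O^1$. The *composed strings* are the pairs in $\mathcal I^2=\mathcal I^1\times\mathcal I^1$. The set $\mathcal O^2$ of *composed contexts* consists of the symbols $\langle x,u;z\rangle$ and $\langle x;u,z\rangle$ with $\langle x;z\rangle\in\mathcal O^1$ and $u\in\mathcal I^1$. They stand for a gap whose left or right sibling is $u$. Put $\mathcal I=\mathcal I^1\cup\mathcal I^2$ and $\mathcal O=\mathcal O^1\cup\mathcal O^2$.

This definition spells out two conventions that BCLQ use but omit from their list of closure conditions. First, $\mathcal I^2$ contains all pairs, as it must for their operator $\boldsymbol H_A(\boldsymbol H_\varepsilon^+\otimes\boldsymbol H_\varepsilon^+)$ to be defined. Second, the shorter context $\langle x;z\rangle$ belongs to $\mathcal O^1$, as their outside induction requires. If either convention is simply dropped, the statement becomes false (Section A.4). Section 4.2 treats bases with fewer pairs.

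### 3.2 The Theorem

Consider $\boldsymbol H\in\mathbb R^{\mathcal O\times\mathcal I}$, with blocks $\boldsymbol H_\varepsilon=\boldsymbol H[\mathcal O^1,\mathcal I^1]$ and $\boldsymbol H_A=\boldsymbol H[\mathcal O^1,\mathcal I^2]$. There are three families of constraints.

- **Hankel constraints.** For $\langle x;z\rangle\in\mathcal O^1$ and $(u,v)\in\mathcal I^2$,

$$\boldsymbol H(\langle x;z\rangle,(u,v))=\boldsymbol H(\langle x,u;z\rangle,v)=\boldsymbol H(\langle x;v,z\rangle,u). \tag{3}$$

- **Inside constraints.** For $o\in\mathcal O$ and $y\in\mathcal I^1$ with $|y|\ge2$,

$$\boldsymbol H(o,y)=\sum_{y=uv}\boldsymbol H(o,(u,v)). \tag{4}$$

- **Outside constraints.** For $i\in\mathcal I$ and $\langle x;z\rangle\in\mathcal O^1$ with $xz\neq\lambda$,

$$\boldsymbol H(\langle x;z\rangle,i)=\sum_{x=x'u}\boldsymbol H(\langle x',u;z\rangle,i)+\sum_{z=vz'}\boldsymbol H(\langle x;v,z'\rangle,i). \tag{5}$$

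A grammar $G$ *generates* $\boldsymbol H_\varepsilon$ if $\alpha_G(x;z)^\top\beta_G(y)=\boldsymbol H(\langle x;z\rangle,y)$ for all $\langle x;z\rangle\in\mathcal O^1$ and $y\in\mathcal I^1$.

**Theorem 1** (BCLQ, Lemma 2). *Suppose that $\boldsymbol H$ obeys (3), (4) and (5) and has the same rank as $\boldsymbol H_\varepsilon$. Then some WCFG generates $\boldsymbol H_\varepsilon$.*

The proof is in Section A.1.

## 4 From Hankel Matrices to WCFG

### 4.1 Strings as States

Our grammar has one state for each string in $\mathcal I^1$. We choose the columns $\boldsymbol a_{u,v}=\boldsymbol A(\boldsymbol e_u\otimes\boldsymbol e_v)$ of its operator so that

$$\boldsymbol H_\varepsilon\,\boldsymbol a_{u,v}=\boldsymbol H[\mathcal O^1,(u,v)]\qquad\text{for } u,v\in\mathcal I^1, \tag{6}$$

$$\sum_{y=uv}\boldsymbol a_{u,v}=\boldsymbol e_y\qquad\text{for } y\in\mathcal I^1,\ |y|\ge2. \tag{7}$$

Each hypothesis has one job. The rank condition makes (6) solvable. The inside constraints let us impose (7) as well, which makes the inside vectors the coordinate vectors. The Hankel and outside constraints then show that the outside vectors are the rows of $\boldsymbol H_\varepsilon$.

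For example, take $\mathcal I^1=\{a,aa\}$ and $\mathcal O^1=\{\langle\lambda;\lambda\rangle\}$, and let every entry of $\boldsymbol H$ be 1. Solving (6) by the pseudoinverse gives $\boldsymbol a_{a,a}=(\tfrac12,\tfrac12)^\top$. We take the solution $\boldsymbol a_{a,a}=\boldsymbol e_{aa}$ instead.

### 4.2 Sparse Bases

An implementation may store only some of the composed rows and columns. Call $\boldsymbol H$ *sparse* if $\mathcal I^2$ and $\mathcal O^2$ are replaced by subsets that still contain the splits summed over in (4) and (5). For a sparse matrix we read (3) as follows: for all $\langle x;z\rangle\in\mathcal O^1$ and $u,v\in\mathcal I^1$, those of the three entries that are present are equal. Our construction covers this case too, even without a rank condition.

**Corollary 2.** *If a sparse $\boldsymbol H$ obeys (3), (4) and (5), then a WCFG with $|\mathcal I^1|+|\mathcal O^1|$ states generates $\boldsymbol H_\varepsilon$.*

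The proof is in Section A.2.

### 4.3 The Spectral Grammar

Under the rank condition, our grammar projects onto the one computed by the spectral method.

**Corollary 3.** *Let $\boldsymbol H$ be as in Theorem 1, with rank $n$. Let $\mathcal P\subseteq\mathcal O^1$ and $\mathcal S\subseteq\mathcal I^1$ index a block of rank $n$, with rank factorization $\boldsymbol H[\mathcal P,\mathcal S]=\boldsymbol P\boldsymbol S$. Then $\boldsymbol H_\varepsilon$ is generated by the $n$-state grammar $\hat G$ with*

$$\hat{\boldsymbol\alpha}_\star^\top=\boldsymbol H[\langle\lambda;\lambda\rangle,\mathcal S]\,\boldsymbol S^+,\qquad \hat{\boldsymbol\beta}_\sigma=\boldsymbol P^+\boldsymbol H[\mathcal P,\sigma],\qquad \hat{\boldsymbol A}=\boldsymbol P^+\boldsymbol H[\mathcal P,\mathcal S\times\mathcal S]\,(\boldsymbol S\otimes\boldsymbol S)^+, \tag{8}$$

*where $\hat{\boldsymbol\beta}_\sigma=\boldsymbol 0$ for $\sigma\notin\mathcal I^1$.*

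The proof is in Section A.3, where we also recover the supervised result of BCLQ (their Lemma 1). The number of states is optimal, because a matrix generated with $m$ states has rank at most $m$.

## 5 Conclusions

Theorem 1 follows from solving one linear system and reading off the two recursions. The simplification comes from choosing the solution for which the inside vectors are coordinate vectors. The same construction handles sparse bases and yields the minimal grammar. Like the original result, ours concerns exact constraints and real weights. It does not address whether nuclear norm minimization finds a matrix that meets the rank condition.

## A Proofs

### A.1 Proof of Theorem 1

**The grammar.** The rank of $[\boldsymbol H_\varepsilon\ \ \boldsymbol H_A]$ lies between those of $\boldsymbol H_\varepsilon$ and $\boldsymbol H$, which are equal. So every column of $\boldsymbol H_A$ is a combination of columns of $\boldsymbol H_\varepsilon$, and we can choose vectors $\boldsymbol a_{u,v}\in\mathbb R^{\mathcal I^1}$ satisfying (6).

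For each $y\in\mathcal I^1$ with $|y|\ge2$, equations (4) and (6) show that

$$\boldsymbol e_y-\sum_{y=uv}\boldsymbol a_{u,v}\ \in\ \ker\boldsymbol H_\varepsilon .$$

Add this vector to one of the $\boldsymbol a_{u,v}$ with $uv=y$. This preserves (6) and gives (7) for $y$. The corrections do not interfere, since a pair $(u,v)$ is a split of only one string.

Define $G$, with states $\mathcal I^1$, by

$$\boldsymbol\alpha_\star^\top=\boldsymbol H[\langle\lambda;\lambda\rangle,\mathcal I^1],\qquad \boldsymbol\beta_\sigma=\boldsymbol e_\sigma,\qquad \boldsymbol A(\boldsymbol e_u\otimes\boldsymbol e_v)=\boldsymbol a_{u,v},$$

where $\boldsymbol\beta_\sigma=\boldsymbol 0$ for $\sigma\notin\mathcal I^1$.

**Inside vectors.** We have $\beta_G(y)=\boldsymbol e_y$ for all $y\in\mathcal I^1$. For symbols this is the definition. For longer strings, induction on $|y|$ with (1) and (7) gives $\beta_G(y)=\sum_{y=uv}\boldsymbol a_{u,v}=\boldsymbol e_y$.

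**Outside vectors.** We show by induction on $|xz|$ that $\alpha_G(x;z)^\top$ is row $\langle x;z\rangle$ of $\boldsymbol H_\varepsilon$. For $\langle\lambda;\lambda\rangle$ this is the definition. For any other context in $\mathcal O^1$ and any $y\in\mathcal I^1$,

$$\begin{aligned}
\alpha_G(x;z)^\top\boldsymbol e_y
&=\sum_{x=x'u}\alpha_G(x';z)^\top\boldsymbol a_{u,y}+\sum_{z=vz'}\alpha_G(x;z')^\top\boldsymbol a_{y,v} &&\text{by (2)}\\
&=\sum_{x=x'u}\boldsymbol H(\langle x';z\rangle,(u,y))+\sum_{z=vz'}\boldsymbol H(\langle x;z'\rangle,(y,v)) &&\text{by induction and (6)}\\
&=\sum_{x=x'u}\boldsymbol H(\langle x',u;z\rangle,y)+\sum_{z=vz'}\boldsymbol H(\langle x;v,z'\rangle,y) &&\text{by (3)}\\
&=\boldsymbol H(\langle x;z\rangle,y) &&\text{by (5).}
\end{aligned}$$

Closedness keeps both inductions within the basis. Since $\boldsymbol e_y=\beta_G(y)$, the grammar $G$ generates $\boldsymbol H_\varepsilon$. ∎

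### A.2 Proof of Corollary 2

Section A.1 uses only four facts: (3), (4) for $o\in\mathcal O^1$, (5) for $i\in\mathcal I^1$, and the solvability of (6). We enlarge the sparse matrix so that all four hold.

For each $o\in\mathcal O^1$, add a new symbol $\#_o$ to $\Sigma$ and to $\mathcal I^1$, and give it the column $\boldsymbol e_o$ in $\boldsymbol H_\varepsilon$. The basis stays closed. Now $\boldsymbol H_\varepsilon$ contains an identity matrix, so (6) is solvable for any right-hand side.

It remains to fill the full blocks $\mathcal O^1\times\mathcal I^2$ and $\mathcal O^2\times\mathcal I^1$. Their entries are partitioned into the triples of (3). For each $o\ne\langle\lambda;\lambda\rangle$, set to 1 one term on the right of constraint (5) for the entry $(o,\#_o)$. These terms lie in distinct triples, none of which contains an original entry. Give each missing entry the value already present in its triple, or 0 if there is none. Then (3) holds.

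The original instances of (4) and (5) are unchanged, and the new symbols add no instance of (4). In column $\#_o$, the only non-zero entry in a composed row is the chosen one, if any. It occurs only in the constraint for $o$, so (5) holds in this column.

Section A.1 now gives a grammar with the stated number of states. Discarding the terminal vectors of the new symbols changes no inside or outside vector over the original alphabet. ∎

### A.3 Proof of Corollary 3

We take the quotient of the grammar $G$ of Section A.1 by a kernel, as is standard in automaton minimization and in flat extension arguments.

Let $\boldsymbol Q=\boldsymbol P^+\boldsymbol H[\mathcal P,\mathcal I^1]$. Its columns in $\mathcal S$ form $\boldsymbol S$, so it has rank $n$. Its rows are combinations of rows of $\boldsymbol H[\mathcal O,\mathcal I^1]$, which also has rank $n$. Hence these two matrices have the same kernel $K$.

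Let $\boldsymbol c\in K$ and $u\in\mathcal I^1$. By (6) and (3), coordinate $\langle x;z\rangle$ of $\boldsymbol H_\varepsilon\boldsymbol A(\boldsymbol e_u\otimes\boldsymbol c)$ is $\boldsymbol H[\langle x,u;z\rangle,\mathcal I^1]\,\boldsymbol c=0$. The rows $\langle x;u,z\rangle$ give $\boldsymbol H_\varepsilon\boldsymbol A(\boldsymbol c\otimes\boldsymbol e_u)=\boldsymbol 0$ in the same way. So the bilinear map $\boldsymbol Q\boldsymbol A$ vanishes when either argument is in $K$. The row $\boldsymbol\alpha_\star^\top$ also vanishes on $K$. Therefore there is an $n$-state grammar $\hat G$ with

$$\hat{\boldsymbol\alpha}_\star^\top\boldsymbol Q=\boldsymbol\alpha_\star^\top,\qquad \hat{\boldsymbol\beta}_\sigma=\boldsymbol Q\boldsymbol\beta_\sigma,\qquad \hat{\boldsymbol A}(\boldsymbol Q\otimes\boldsymbol Q)=\boldsymbol Q\boldsymbol A=\boldsymbol P^+\boldsymbol H[\mathcal P,\mathcal I^2].$$

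Restrict the first equation to the columns $\mathcal S$ and the third to $\mathcal S\times\mathcal S$. Since $\boldsymbol S$ and $\boldsymbol S\otimes\boldsymbol S$ have full row rank, we obtain (8).

Induction on (1) gives $\beta_{\hat G}(y)=\boldsymbol Q\beta_G(y)$. For any vector $\boldsymbol b$ we have $\hat{\boldsymbol A}(\boldsymbol Q\boldsymbol b\otimes\boldsymbol I)\boldsymbol Q=\boldsymbol Q\boldsymbol A(\boldsymbol b\otimes\boldsymbol I)$, and likewise with the factors exchanged. So induction on (2) gives $\alpha_{\hat G}(x;z)^\top\boldsymbol Q=\alpha_G(x;z)^\top$. Thus $\hat G$ and $G$ have the same inside-outside products, and $\hat G$ generates $\boldsymbol H_\varepsilon$. ∎

**The supervised case.** The grammar $\hat G$ also reproduces $\boldsymbol H_A$, because

$$\alpha_{\hat G}(o)^\top\hat{\boldsymbol A}\big(\beta_{\hat G}(u)\otimes\beta_{\hat G}(v)\big)=\alpha_G(o)^\top\boldsymbol a_{u,v}=\boldsymbol H(o,(u,v)).$$

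Now suppose that a target grammar with $n$ states has a finite Hankel block $\mathcal P\times\mathcal S$ of rank $n$. Take the closed basis of all $y$ and $\langle x;z\rangle$ with $|x|,|y|,|z|\le L$, for $L$ large. Assign to each plain index its inside or outside vector in the target, and to each composed index the corresponding summand of (1) or (2). The inner products form a matrix of rank $n$ that obeys (3), (4) and (5). Corollary 3 applies, and the grammar (8) does not depend on $L$. It therefore reproduces the entire Hankel matrix of the target, which is Lemma 1 of BCLQ.

### A.4 Necessity of the Two Conventions

Expanding (1) and (2) shows that every WCFG satisfies, for $k=1,2$,

$$\alpha_G(a^k;\lambda)^\top\boldsymbol\beta_a=\boldsymbol\alpha_\star^\top\beta_G(a^{k+1})=\alpha_G(\lambda;a^k)^\top\boldsymbol\beta_a. \tag{9}$$

**Missing pairs.** Let $\mathcal I^1=\{a\}$, $\mathcal I^2=\emptyset$, $\mathcal O^1=\{\langle\lambda;\lambda\rangle,\langle a;\lambda\rangle,\langle\lambda;a\rangle\}$ and $\mathcal O^2=\{\langle\lambda,a;\lambda\rangle,\langle\lambda;a,\lambda\rangle\}$. Put 1 in rows $\langle a;\lambda\rangle$ and $\langle\lambda,a;\lambda\rangle$, and 0 elsewhere. If (3) is imposed only for pairs in $\mathcal I^2$, rather than as in Section 4.2, it is vacuous.

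**Missing contexts.** Let $\mathcal I^1=\{a,aa\}$ and $\mathcal O^1=\{\langle\lambda;\lambda\rangle,\langle aa;\lambda\rangle,\langle\lambda;aa\rangle\}$. Take all the compositions of Section 3.1, together with $\langle a,a;\lambda\rangle$ and $\langle\lambda;a,a\rangle$. Put 1 in column $a$ of rows $\langle aa;\lambda\rangle$ and $\langle a,a;\lambda\rangle$, and 0 elsewhere.

Each example drops just one convention. Each meets the closure conditions and constraints listed by BCLQ, with $\operatorname{rank}\boldsymbol H=\operatorname{rank}\boldsymbol H_\varepsilon=1$. The first violates (9) for $k=1$ and the second for $k=2$, so neither is generated by a WCFG.
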